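# Viscosity approximation for monotone operators in Hadamard spaces with Lipschitz constants larger than one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heydari, Khadem and Ranjbar proved that the viscosity proximal point method converges strongly in Hadamard spaces when the viscosity mapping $f$ is a contraction with constant less than $1/2$. We show that negative curvature allows $f$ to expand distances. Consider a complete CAT$(-k^2)$ space, $k\ge0$, a monotone operator which satisfies the range condition and has a zero, and parameters satisfying the usual conditions. Suppose that $f$ is bounded on bounded sets and that its pointwise Lipschitz constant at each $x$ is at most $\theta\cosh(k\,d(x,f(x)))$, where $\theta<1$. Then every bounded sequence generated by the method converges strongly to the unique solution of the associated variational inequality. For $k,\delta>0$ and $\kappa$-Lipschitz mappings which move every point by at least $\delta$, this conclusion holds for all such data if and only if $\kappa\le\cosh(k\delta)$. In both cases, if $f$ also increases distances by at most an additive constant, the sequence converges to the solution when there is one, and to a boundary point otherwise. With no restriction on the displacement, a constant $\kappa>1$ guarantees $\Delta$-convergence of all bounded sequences generated by the method exactly when the space is an $\mathbb R$-tree.

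**Keywords:** Hadamard space, monotone operator, viscosity approximation, negative curvature, $\mathbb R$-tree

**2020 MSC:** Primary 47H05; Secondary 47J25, 47H10, 53C23

## 1 Introduction

Convex minimization problems and many variational inequalities can be written in the form

$$\text{find } x \text{ such that } 0\in Ax,\tag{1.1}$$

with a monotone operator $A$. In a Hilbert space, the proximal point algorithm $x_{n+1}=J_{\lambda_n}x_n$, where $J_\lambda=(I+\lambda A)^{-1}$, approximates a solution weakly (Rockafellar [22]). Kamimura and Takahashi [10] obtained strong convergence by averaging each step with a fixed anchor. Following Moudafi [17], Takahashi [26] replaced the anchor by a contraction $f$:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}x_n.\tag{1.2}$$

Khatibzadeh and Ranjbar [12, 20] carried the first two methods over to Hadamard spaces. Heydari, Khadem and Ranjbar [8, Theorem 3.1] did the same for (1.2). They proved convergence to the point $p=P_{A^{-1}(0)}f(p)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\lambda_n>0$ and $f$ has Lipschitz constant $\kappa<1/2$.

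Every $\kappa<1$, and every Meir–Keeler contraction, can be reached by combining a theorem of Sipoş [23] with Suzuki's reduction [25] in the metric form of Kohlenbach and Pinto [14]. Related results for monotone vector fields are in [7], and Piątek [19] treated contractions under a positive curvature bound. In Hilbert spaces, nonexpansive $f$ have been considered under additional hypotheses [18, 27], and large Lipschitz constants can be handled when $I-f$ is strongly monotone [28]. Also in Hilbert spaces, Sulaver [24] weakened $\inf\lambda_n>0$ to $\alpha_n/\lambda_n^2\to0$, and we adopt this condition.

In this paper we pass beyond $\kappa=1$ without imposing a monotonicity hypothesis on $f$. In a complete CAT$(-k^2)$ space we replace contractivity by

$$\operatorname{Lip}f(x)\le\theta\cosh\big(k\,d(x,f(x))\big),\qquad \theta<1,\tag{1.3}$$

where $\operatorname{Lip}f(x)$ is the pointwise Lipschitz constant. For $k=0$ this describes the contractions, and we recover the theorem of [8]. For $k>0$ it allows $f$ to stretch by an arbitrarily large factor at every point. If $f$ is bounded on bounded sets, we prove that bounded sequences of iterates converge strongly. Under a growth condition on $f$ we determine the limit of every sequence of iterates. For $k>0$ and mappings of displacement at least $\delta>0$, the largest admissible Lipschitz constant is exactly $\cosh(k\delta)$.

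Section 2 contains the notation and the lemmas. In Section 3 we prove the convergence theorem, its sharpness, and a characterization of $\mathbb R$-trees which shows why the displacement has to appear in (1.3). Section 4 gives applications to minimization and fixed point problems.

## 2 Preliminaries

Throughout, $X$ is a complete CAT$(-k^2)$ space with $k\ge0$. The case $k=0$ covers all Hadamard spaces. The following facts can be found in [2, 6].

The point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$ is written $tx\oplus(1-t)y$. The metric is jointly convex, and

$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$

The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $v\in K$,

$$d^2(x,v)\ge d^2(x,K)+d^2(P_Kx,v),\tag{2.2}$$

$$\cosh(kd(x,v))\ge\cosh(kd(x,K))\cosh(kd(P_Kx,v)).\tag{2.3}$$

The midpoint $m$ of $[x,y]$ satisfies $2\cosh(kd(m,z))\cosh(kd(x,y)/2)\le\cosh(kd(x,z))+\cosh(kd(y,z))$. For $k>0$ this gives

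$$d(m,z)\le\max\{d(x,z),d(y,z)\}-\tfrac12d(x,y)+k^{-1}\ln4.\tag{2.4}$$

The quasilinearization of Berg and Nikolaev [4] satisfies the Cauchy–Schwarz inequality

$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle:=\tfrac12\big[d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\big]\le d(x,y)d(u,v).\tag{2.5}$$

A bounded sequence $(x_n)$ *$\Delta$-converges* to $x$ if $x$ is the unique minimizer of $\limsup_jd(x_{n_j},\cdot)$ for every subsequence. Every bounded sequence has a $\Delta$-cluster point, and it $\Delta$-converges if it has only one. Closed convex sets contain the $\Delta$-limits of their sequences. If $T$ is nonexpansive and $d(x_n,Tx_n)\to0$, all $\Delta$-cluster points are fixed by $T$ [13].

For $k>0$, the Gromov product $(x|y)_o=\frac12[d(o,x)+d(o,y)-d(x,y)]$ satisfies

$$(x|y)_o\ge\min\{(x|z)_o,(z|y)_o\}-c_k\tag{2.6}$$

for a constant $c_k$. A sequence *converges to a point of the Gromov boundary* $\partial X$ if $(x_n|x_m)_o\to\infty$. Two such sequences have the same limit if $(x_n|y_m)_o\to\infty$.

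For a mapping $g$ between metric spaces, put
$$\operatorname{Lip}g(x)=\limsup_{y\to x}\frac{d(g(x),g(y))}{d(x,y)}.$$
The next estimate is classical. We include its proof because we shall need the intermediate inequality (2.7).

**Lemma 2.1.** *Let $K$ be nonempty, closed and convex, and put $h=d(x,K)$, $h'=d(x',K)$, $\ell=d(P_Kx,P_Kx')$. Then*
$$\sinh\frac{kd(x,x')}2\ge\sqrt{\cosh(kh)\cosh(kh')}\,\sinh\frac{k\ell}2,\qquad \operatorname{Lip}P_K(x)\le\frac1{\cosh(kh)}.$$

*Proof.* The case $k=0$ is clear, so we may assume $k=1$ and $\ell>0$. By Reshetnyak's majorization theorem [21], there are a convex, possibly degenerate, quadrilateral in the hyperbolic plane and a nonexpansive map from it to $X$ which takes its sides isometrically onto those of $x,P_Kx,P_Kx',x'$. By (2.3), its angles $\varphi,\varphi'$ at the ends of the side of length $\ell$ are at least $\pi/2$. (At a leg of length zero, take the angle to be $\pi/2$.) Hyperbolic trigonometry gives
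$$\begin{aligned}\cosh d(x,x')={}&\cosh h\cosh h'\cosh\ell-\sinh\ell\,(\sinh h\cosh h'\cos\varphi+\cosh h\sinh h'\cos\varphi')\\&+\sinh h\sinh h'\,(\cos\varphi\cos\varphi'\cosh\ell-\sin\varphi\sin\varphi').\end{aligned}$$
Since $\cosh(h-h')\ge1$, we obtain
$$\begin{aligned}\cosh d(x,x')-1\ge{}&\cosh h\cosh h'(\cosh\ell-1)\\&+\sinh\ell\,\big(\sinh h\cosh h'\,|\cos\varphi|+\cosh h\sinh h'\,|\cos\varphi'|\big).\end{aligned}\tag{2.7}$$
Dropping the last line gives the first assertion. Letting $x'\to x$ gives the second. $\square$

Let $X^*$ be the dual space of Ahmadi Kakavandi and Amini [1]. Its elements are the functionals $[t\overrightarrow{ab}]:\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent is
$$J_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}.$$
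The *range condition* says that this set is nonempty for all $x\in X$ and $\lambda>0$.

From now on, $A$ is monotone, satisfies the range condition, and $F:=A^{-1}(0)\neq\emptyset$. Then $J_\lambda$ is single-valued and nonexpansive, and its fixed point set is the closed convex set $F$ [12]. For $u=J_\lambda x$ and $v=J_\mu y$, monotonicity gives

$$\lambda^{-1}\langle\overrightarrow{ux},\overrightarrow{uv}\rangle+\mu^{-1}\langle\overrightarrow{vy},\overrightarrow{vu}\rangle\le0.\tag{2.8}$$

**Lemma 2.2.** *For all $x,y\in X$ and $\lambda,\mu>0$ the following hold.*

*(i) $d^2(J_\lambda x,J_\lambda y)+\big(d(x,J_\lambda x)-d(y,J_\lambda y)\big)^2\le d^2(x,y)$.*

*(ii) $d(J_\lambda x,J_\mu J_\lambda x)\le\frac\mu\lambda d(x,J_\lambda x)$ and $d(x,J_1x)\le(2+\lambda^{-1})d(x,J_\lambda x)$.*

*(iii) Let $k>0$ and $\varepsilon>0$. There is $\nu>0$, depending only on $k$ and $\varepsilon$, such that $p\in F$ and $d(x,J_\lambda x)>\varepsilon$ imply $d(J_\lambda x,p)\le d(x,p)-\nu$.*

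*Proof.* For (i), add (2.8) with $\mu=\lambda$, multiplied by $\lambda$, to the inequality $\langle\overrightarrow{ux},\overrightarrow{vy}\rangle\le d(u,x)d(v,y)$. For (ii), take $y=u$ in (2.8) and use (2.5). The second inequality of (ii) then follows from the triangle inequality.

For (iii), assume $k=1$ and write $y=J_\lambda x$, $r=d(x,y)$, $s=d(x,p)$. Suppose that $d(y,p)>s-\nu$ with $\nu<1$. We show that $r\to0$ uniformly as $\nu\to0$. If $s\le1$, then (i) gives $r^2\le2\nu$.

If $s>1$, let $B$ be the closed ball of radius $s-1$ about $p$. Put $z=P_Bx$ and $w=J_\lambda z\in B$. Then $1-\nu\le d(y,B)\le d(y,w)\le d(x,z)=1$. By (i) and (2.2),
$$|r-d(z,w)|\le\sqrt{2\nu},\qquad d(w,P_By)\le\sqrt{2\nu}.$$
Thus $r\le\ell+2\sqrt{2\nu}$, where $\ell=d(P_Bx,P_By)$. Lemma 2.1 gives $\sinh(\ell/2+\sqrt{2\nu})\ge\sqrt{\cosh1}\,\sinh(\ell/2)$, that is,
$$\big(\sqrt{\cosh1}-\cosh\sqrt{2\nu}\big)\tanh(\ell/2)\le\sinh\sqrt{2\nu}.$$
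Hence $\ell$ and $r$ tend to zero uniformly. $\square$

The next lemma is [8, Lemma 2.12], or [23, Lemma 3.3], applied to $J_1$.

**Lemma 2.3.** *If $(z_n)$ is bounded and $d(z_n,J_1z_n)\to0$, then for every $w\in X$,*
$$\liminf_n\big[d^2(w,z_n)-d^2(P_Fw,z_n)\big]\ge d^2(w,F).$$

**Definition 2.4.** A mapping $f:X\to X$ is *admissible* if one of the following holds.

**(L1)** There is $\theta\in(0,1)$ such that $\operatorname{Lip}f(x)\le\theta\cosh(k\,d(x,f(x)))$ for all $x$.

**(L2)** $k>0$, and there is $\delta>0$ such that $f$ is $\cosh(k\delta)$-Lipschitz and $d(x,f(x))\ge\delta$ for all $x$.

Admissible mappings are continuous. We measure how far $f$ pushes $x$ toward $y$ by
$$\tau(x,y)=d\big(x,P_{[x,y]}f(x)\big).$$
The following lemma takes the place of contractivity. Its conclusion is a metric analogue of strict pseudomonotonicity, and the argument under (L1) is in the spirit of the first-order tests in [11].

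**Lemma 2.5.** *Let $f$ be admissible. For every $\ell>0$ there is $a\in(0,1]$ such that*
$$d(x,y)\ge\ell\quad\Longrightarrow\quad\max\{\tau(x,y),\tau(y,x)\}\ge a.$$

*Proof.* Let $\gamma:[0,L]\to X$ be the geodesic from $x$ to $y$, with image $I$. Define $\pi$ by $P_If(\gamma(t))=\gamma(\pi(t))$, and put $u(t)=t-\pi(t)$. Then $u$ is continuous, $u(0)=-\tau(x,y)$ and $u(L)=\tau(y,x)$. For $z=\gamma(t)$ we have $d(z,f(z))\le d(f(z),I)+|u(t)|$. Hence, by Lemma 2.1,
$$\operatorname{Lip}\pi(t)\le\frac{\operatorname{Lip}f(z)}{\cosh(kd(f(z),I))}\le\frac{e^{k|u(t)|}\operatorname{Lip}f(z)}{\cosh(kd(z,f(z)))}.\tag{2.9}$$

*Case (L1).* Choose $\beta\in(0,1)$ with $\theta e^{k\beta}<1-\beta$. We claim that
$$\tau(x,y)+\tau(y,x)\ge\beta\min\{1,L\}.$$
We may assume $u(0)\ge-\beta$. Put $v(t)=\min\{\beta,u(0)+\beta t\}$. If $u(L)<v(L)$, let $t<L$ be the last point where $u=v$, so that $u<v$ on $(t,L]$. As $|u(t)|\le\beta$, (2.9) gives $\operatorname{Lip}\pi(t)<1-\beta$. Thus $u(t+h)>u(t)+\beta h\ge v(t+h)$ for small $h>0$, a contradiction. So $u(L)\ge v(L)$, which proves the claim.

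*Case (L2).* Assume $k=1$, and put $\kappa=\cosh\delta$ and $b=\ell/2$. Suppose that the assertion fails for $\ell$. We first produce a segment on which $P_If$ is the identity, and then show that no such segment exists.

The function $\pi$ is $\kappa$-Lipschitz. By (2.9), almost everywhere
$$u'\ge1-\min\{\kappa,e^{|u|}\}\ge-\kappa|u|.$$
So $e^{\kappa t}u^+(t)$ is nondecreasing and $e^{-\kappa t}u^-(t)$ is nonincreasing. For each $n$, choose a segment with $L\ge2b$ and $|u(0)|,|u(L)|\le1/n$. Then $|u|\le\varepsilon_n:=e^{\kappa b}/n$ on $[0,b]$ if $u(b)\le0$, and on $[L-b,L]$ if $u(b)>0$. The corresponding subsegment $I_n$ has length $b$ and satisfies
$$d(z,f(z))\le d(f(z),I_n)+\varepsilon_n\qquad(z\in I_n).$$
Along it, $\pi$ increases by at least $b-2\varepsilon_n$. For large $n$ we therefore have $\operatorname{Lip}\pi\ge1/2$ somewhere, and (2.9) gives $z_n\in I_n$ with $\cosh d(z_n,f(z_n))\le2\kappa e^{\varepsilon_n}$.

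An ultralimit of the pointed spaces $(X,z_n)$ is a complete CAT$(-1)$ space [6, II.3.10]. Since $d(z_n,f(z_n))$ is bounded, $f$ induces a self-mapping of it which satisfies (L2). Changing notation, we have a geodesic $\gamma:[0,b]\to X$, with image $I$, such that
$$P_If(\gamma(s))=\gamma(s)\qquad(0\le s\le b).$$
By (2.9), $d(\gamma(s),f(\gamma(s)))=\delta$. For $0\le t\le\delta$, let $\sigma(s,t)$ be the point of $[\gamma(s),f(\gamma(s))]$ at distance $t$ from $\gamma(s)$.

Apply (2.7) with $K=I$ to $f(\gamma(s))$ and $f(\gamma(s+\varepsilon))$. Since
$$\cosh(\kappa\varepsilon)-1-\kappa^2(\cosh\varepsilon-1)=O(\varepsilon^4),$$
both base angles of the majorizing quadrilateral are $\pi/2+O(\varepsilon^3)$. Give the hyperbolic plane Fermi coordinates $(s,t)$ along the base, with metric $\cosh^2t\,ds^2+dt^2$. Majorization then gives, uniformly in $s,t,t'$,
$$d\big(\sigma(s,t),\sigma(s+\varepsilon,t')\big)\le d_{\mathbb H^2}\big((s,t),(s+\varepsilon,t')\big)+O(\varepsilon^3).$$
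For small $\eta>0$, put $t(s)=\eta s(b-s)$ and $c(s)=\sigma(s,t(s))$. Summing over finer and finer partitions shows that $c$ is Lipschitz with constant $\max\sqrt{\cosh^2t(s)+t'(s)^2}=1+O(\eta^2)$.

Next fix $x=\sigma(s,t)$ with $t$ small. Let $q=f(\gamma(s))$, and let $N$ be the closed $t$-neighborhood of $I$, which is convex. Then $x=P_Nq$. For $x'=P_Nf(x)$ we have $d(x,x')\le d(q,f(x))\le\kappa t$ and $d(x',q)\ge d(x,q)$. By (2.5),
$$d^2(x,f(x))-d^2(x',f(x))\le2\langle\overrightarrow{xx'},\overrightarrow{qf(x)}\rangle\le2\kappa^2t^2.$$
Hence, for small $t$,
$$d(f(x),I)\ge t+\sqrt{\delta^2-2\kappa^2t^2}\ge\delta+t/2.$$

The Lipschitz curve $P_I\circ f\circ c$ joins $\gamma(0)$ to $\gamma(b)$. Estimating its length by Lemma 2.1, we get
$$b\le(1+O(\eta^2))\int_0^b\frac{\cosh\delta}{\cosh(\delta+t(s)/2)}\,ds=b-\frac{b^3\tanh\delta}{12}\,\eta+O(\eta^2).$$
This is false for small $\eta$. $\square$

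**Lemma 2.6.** *Let $f:X\to X$ be any mapping, $0<a\le1\le M$, and $\tau(x,p)\ge a$.*

*(i) If $d(x,f(x))\le M$ and $t=a^2/M^2$, then $d(tf(x)\oplus(1-t)x,p)\le d(x,p)-ta/2$.*

*(ii) Suppose that $p\in F$, that $d(f(x),p)\le d(x,p)+M$, and that $k>0$ or $d(x,p)\le M$. There is $\bar\alpha>0$, depending only on $a,M,k$, such that for $0<\alpha\le\bar\alpha$ and all $\lambda>0$,*
$$d\big(\alpha f(x)\oplus(1-\alpha)J_\lambda x,\,p\big)\le d(x,p)-a\alpha/4.$$

*Proof.* (i) Put $z=P_{[x,p]}f(x)$, $u=d(x,z)\ge a$ and $x_t=tf(x)\oplus(1-t)x$. By (2.1) and (2.2), $d^2(x_t,z)\le u^2-2tu^2+t^2M^2$. Hence
$$d(x_t,z)\le u-tu+\frac{t^2M^2}{2u}\le u-\frac{ta}2.$$
Now add $d(z,p)=d(x,p)-u$.

(ii) Write $s=d(x,p)$, $y=J_\lambda x$ and $x'=\alpha f(x)\oplus(1-\alpha)y$. Note that $d(y,p)\le s$. Put $M'=3M$ if $k=0$, and $M'=2M+3+2k^{-1}\ln4$ if $k>0$. Let $t=(a/M')^2$. There are three cases.

If $d(x,y)>ta/4$, then $d(y,p)\le s-\nu$ for some $\nu=\nu(a,M,k)>0$. This follows from Lemma 2.2(i) for $k=0$, and from Lemma 2.2(iii) for $k>0$. Thus $d(x',p)\le s+\alpha M-(1-\alpha)\nu$, which suffices for small $\alpha$.

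If $d(x,y)\le ta/4$ and $d(x,f(x))\le M'$, then (i) gives $d(tf(x)\oplus(1-t)y,p)\le s-ta/4$. By convexity, $d(x',p)\le s-a\alpha/4$ for $\alpha\le t$.

If $d(x,y)\le ta/4$ and $d(x,f(x))>M'$, then $k>0$ and $d(y,f(x))\ge M'-1$. By (2.4), the midpoint of $[y,f(x)]$ is within $s-1$ of $p$. Hence $d(x',p)\le s-2\alpha$ for $\alpha\le1/2$. $\square$

## 3 Viscosity approximation method with expanding mappings

Given $f:X\to X$, we study the sequence

$$\begin{cases}x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J_{\lambda_n}x_n,\\ x_1\in X,\end{cases}\tag{3.1}$$

where $(\alpha_n)\subset(0,1)$ and $(\lambda_n)\subset(0,\infty)$ satisfy

$C1:\ \alpha_n\to0$,

$C2:\ \sum_n\alpha_n=\infty$,

$C3:\ \alpha_n/\lambda_n^2\to0$.

Given C1, condition C3 holds whenever $\inf\lambda_n>0$. We write $y_n=J_{\lambda_n}x_n$. The associated variational inequality is

$$p\in F,\qquad\langle\overrightarrow{pf(p)},\overrightarrow{xp}\rangle\ge0\quad\text{for all }x\in F.\tag{3.2}$$

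By (2.2), it is equivalent to $p=P_Ff(p)$.

**Lemma 3.1.** *Assume C1–C3. If $(x_n)$ and $(f(x_n))$ are bounded, then $d(x_n,J_1x_n)\to0$. If $f$ is continuous and $x_n\to p$, then $p$ solves (3.2).*

*Proof.* We use the residual estimate of Brézis and Lions [5]. Fix $z\in F$, and let $M$ bound $d(x_n,z)$ and $d(y_n,f(x_n))$. For $m<n$, put $u_m=x_m$ and $u_{j+1}=J_{\lambda_j}u_j$. By Lemma 2.2, the numbers $r_j=d(u_j,u_{j+1})/\lambda_j$ are nonincreasing, $\sum_j\lambda_j^2r_j^2\le M^2$, and $d(u_n,J_1u_n)\le r_{n-1}$. Also $d(x_n,u_n)\le M\sum_{j=m}^{n-1}\alpha_j$. Therefore
$$d(x_n,J_1x_n)\le2M\sum_{j=m}^{n-1}\alpha_j+M\Big(\sum_{j=m}^{n-1}\lambda_j^2\Big)^{-1/2}.$$
Given $\varepsilon>0$ and large $n$, take the largest $m$ with $\sum_{j=m}^{n-1}\alpha_j\ge\varepsilon$. As $n\to\infty$, we have $m\to\infty$ by C2, the first sum tends to $\varepsilon$ by C1, and the second tends to infinity by C3. This proves the first assertion.

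If $x_n\to p$, it follows that $p\in F$, and so $y_n\to p$. With $v=P_Ff(p)$, inequality (2.1) gives
$$d^2(x_{n+1},v)\le d^2(x_n,v)+\alpha_n\big[d^2(f(x_n),v)-d^2(x_n,v)-(1-\alpha_n)d^2(f(x_n),y_n)\big].$$
By (2.2), the limit of the bracket is at most $-2d^2(p,v)$. So C2 forces $p=v$. $\square$

We shall also use the growth condition

**(G)** There is $C\ge0$ such that $d(f(x),f(y))\le d(x,y)+C$ for all $x,y\in X$.

It holds if $f$ is nonexpansive, has bounded range, or has bounded displacement.

**Theorem 3.2.** *Let $X$ be a complete CAT$(-k^2)$ space, $k\ge0$, and let $A$ be a monotone operator which satisfies the range condition and has a zero. Let $f:X\to X$ satisfy (L1) or (L2) and be bounded on bounded sets. Assume C1–C3, and let $(x_n)$ be generated by (3.1).*

*(i) Problem (3.2) has at most one solution. If $(x_n)$ is bounded, then a solution exists and $(x_n)$ converges strongly to it.*

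*(ii) If $k=0$, or if (G) holds and (3.2) has a solution, then $(x_n)$ is bounded. Hence it converges strongly to the solution.*

*(iii) If (G) holds and (3.2) has no solution, then $k>0$ and $(x_n)$ converges to a point of $\partial X$. This point is a limit of zeros of $A$, and it does not depend on $x_1$, $(\alpha_n)$ or $(\lambda_n)$.*

*Proof.* (i) If $p,p'$ are solutions, then $\tau(p,p')=\tau(p',p)=0$, so $p=p'$ by Lemma 2.5.

Let $(x_n)$ be bounded. The convex, continuous and coercive function $\limsup_nd(x_n,\cdot)$ attains its minimum $R$ on $F$ at a point $z$. By Lemma 3.1, it suffices to show that $R=0$.

Suppose $R>0$, and take $a$ from Lemma 2.5 with $\ell=R/2$. Let $M\ge1$ bound $d(x_n,z)$, $d(x_n,f(x_n))$ and $d(z,f(z))$. By convexity,
$$d(x_{n+1},v)\le d(x_n,v)+M\alpha_n\qquad(v\in F).\tag{3.3}$$
Put $t=a^2/M^2$, $w=tf(z)\oplus(1-t)z$ and $z'=P_Fw$. Then $d(z,z')\le M$. Lemmas 3.1 and 2.3 give
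$$d(x_n,z')\le d(x_n,w)+o(1).\tag{3.4}$$
Choose $\mu\in(0,1)$ with $\mu M\le R/4$ and $(1-\mu)a/4-\mu M\ge a/8$, and set
$$W_n=(1-\mu)d(x_n,z)+\mu d(x_n,z').$$
For each large $n$, one of the following occurs.

- $d(x_n,z)<R/2$. Then $W_n\le3R/4$.
- $\tau(z,x_n)\ge a$. Then $d(w,x_n)\le d(z,x_n)-ta/2$ by Lemma 2.6(i), and (3.4) gives $W_n\le R-\mu ta/4$.
- $\tau(x_n,z)\ge a$. Then Lemma 2.6(ii) for $z$ and (3.3) for $z'$ give $W_{n+1}\le W_n-a\alpha_n/8$.

Using (3.3) in the first two cases, we find $R'<R$ such that, for large $n$,
$$W_{n+1}\le\max\{R'+M\alpha_n,\ W_n-a\alpha_n/8\}.$$
By C1 and C2, $\limsup W_n\le R'$. But $z''=\mu z'\oplus(1-\mu)z$ lies in $F$ and $d(x_n,z'')\le W_n$. This contradicts the definition of $R$.

(ii) If $k=0$, then $f$ is a $\theta$-contraction, since $X$ is geodesic. As in [8], induction gives, for $z\in F$,
$$d(x_n,z)\le\max\Big\{d(x_1,z),\frac{d(z,f(z))}{1-\theta}\Big\}.$$

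For the rest of the proof let $k>0$, assume (G), and take $a$ from Lemma 2.5 with $\ell=1$. Suppose that $d(p,x)\ge1$, and let $v\in[p,x]$ satisfy $d(p,v)=a/2$. Then
$$d(f(p),v)>d(f(p),p)\quad\Longrightarrow\quad\tau(x,p)\ge a.\tag{3.5}$$
Indeed, convexity of $d(f(p),\cdot)$ gives $\tau(p,x)\le a/2$, and Lemma 2.5 applies.

Let $p$ solve (3.2), and put $M=1+C+d(p,f(p))$. Then $d(f(x),p)\le d(x,p)+M$ for all $x$. If $(x_n)$ is unbounded, there are infinitely many $n$ with
$$d(x_{n+1},p)>d(x_n,p)\ge1,\qquad\alpha_n\le\tfrac12.\tag{3.6}$$
Consider only these $n$. Convexity gives $d(y_n,p)\ge d(x_n,p)-2M\alpha_n$. Let $v_n\in[p,x_n]$ satisfy $d(p,v_n)=a/2$. Then
$$d(J_{\lambda_n}v_n,p)\ge d(y_n,p)-d(x_n,v_n)\ge a/2-2M\alpha_n.$$
Lemma 2.2(i) yields $d^2(v_n,J_{\lambda_n}v_n)\le2M\alpha_n$. By Lemma 2.2(ii), C1 and C3, we get $d(v_n,J_1v_n)\to0$. Lemma 2.3 now gives
$$\liminf d^2(f(p),v_n)\ge d^2(f(p),p)+a^2/4.$$
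By (3.5), $\tau(x_n,p)\ge a$ for large $n$. Then Lemma 2.6(ii) contradicts (3.6).

(iii) By (i) and (ii), $k>0$. As in Wolff–Denjoy theory (see [3]), we obtain the boundary point from solutions of approximating problems.

Fix $o\in F$ and let $K_j=\{x\in F:d(o,x)\le j\}$. The subdifferential of the indicator function of $K_j$ is a monotone operator with resolvent $P_{K_j}$ [12]. Its iterates (3.1) satisfy $d(x_{n+1},o)\le\alpha_nd(x_n,o)+\text{const}$, by (G), so they are bounded. Part (i) gives a point $p_j=P_{K_j}f(p_j)$.

We have $d(o,p_j)=j$. Otherwise $p_j$ would be a local, and hence global, minimizer of $d(f(p_j),\cdot)$ on $F$, and it would solve (3.2). By (2.3) and (G), the numbers $\delta_j=d(p_j,f(p_j))$ satisfy
$$\delta_j+j-k^{-1}\ln4\le d(f(p_j),o)\le j+C+d(o,f(o)).$$
So they are bounded. Thus there is $M\ge1$ with $d(f(x),p_j)\le d(x,p_j)+M$ for all $x$ and $j$.

Fix $x\in X$. For large $j$, take $v_j\in[p_j,x]$ and $w_j\in[p_j,o]$ at distance $a/2$ from $p_j$. Triangle comparison gives $d(v_j,w_j)\to0$. Since $w_j\in K_j$, (2.2) gives $d^2(f(p_j),w_j)\ge\delta_j^2+a^2/4$. Hence $d(f(p_j),v_j)>\delta_j$ for large $j$, and $\tau(x,p_j)\ge a$ by (3.5).

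Return to the sequence $(x_n)$ generated with $A$, and choose $N$ so that $\alpha_n\le\bar\alpha(a,M,k)$ for $n\ge N$. For fixed $n>N$ and large $j$, Lemma 2.6(ii) applies to $p_j$ and each of $x_N,\dots,x_{n-1}$. Therefore
$$\liminf_j\,(x_n|p_j)_o\ge\liminf_j\big[d(o,p_j)-d(x_n,p_j)\big]\ge\frac a4\sum_{i=N}^{n-1}\alpha_i-d(o,x_N).$$
The right side tends to infinity with $n$. By (2.6), $(x_n)$ and $(p_j)$ converge to the same point of $\partial X$. By uniqueness, the points $p_j$ depend only on $f$, $F$ and $o$. $\square$

**Remark 3.3.** The case $k=0$ contains [8, Theorem 3.1]. For $k>0$, condition (G) cannot be omitted from (ii). On $X=\mathbb R$, the mapping $f(x)=x+|x|+\delta$ satisfies (L1) if $\cosh(k\delta)>2$. Take $A=\partial|\cdot|$, $\lambda_n=1$ and $\alpha_n=(n+1)^{-1/2}$. Then $0$ solves (3.2). However, $x_{n+1}\ge(1+\alpha_n)x_n-1$ for $x_n\ge0$, so $x_n\to\infty$ if $x_1$ is large.

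The function $\cosh$ is optimal at every positive value of the displacement.

**Theorem 3.4.** *Let $k,\delta,\kappa>0$, and fix parameters satisfying C1–C3. The following are equivalent.*

*(i) $\kappa\le\cosh(k\delta)$.*

*(ii) For every complete CAT$(-k^2)$ space, every monotone operator which satisfies the range condition and has a zero, and every $\kappa$-Lipschitz $f$ with $\inf_xd(x,f(x))\ge\delta$, every bounded sequence (3.1) converges.*

*If (i) fails, then (ii) fails in three-dimensional hyperbolic space, with a mapping $f$ which satisfies (G) and for which (3.2) has exactly one solution.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). For the converse, assume $k=1$ and $\kappa>\cosh\delta$. Choose $\omega\in\mathbb C\setminus\mathbb R$ with $\cosh\delta<\operatorname{Re}\omega<|\omega|\le\kappa$. In the half-space model $X=\mathbb C\times(0,\infty)$,
$$\sinh\frac{d((z,h),(z',h'))}2=\frac{\sqrt{|z-z'|^2+(h-h')^2}}{2\sqrt{hh'}}.$$
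Define
$$f(z,h)=(e^\delta\omega z,\ e^\delta h).\tag{3.7}$$
Then $d(x,f(x))\ge\delta$ and $\sinh\frac12d(f(x),f(x'))\le|\omega|\sinh\frac12d(x,x')$. So $f$ is $|\omega|$-Lipschitz and satisfies (G) with $C=2\ln|\omega|$.

Let $H$ be the totally geodesic plane $|z|^2+h^2=1$, and let $F\subset H$ be the closed disc of radius $1$ about $o=(0,1)$. Let $A$ be the subdifferential of the indicator function of $F$, so that $J_\lambda=P_F$. By (G) and C1, every sequence (3.1) is bounded.

The function $\zeta(z,h)=z/h$ is linear in the hyperboloid model, so $\zeta''=\zeta$ along unit speed geodesics. It is invariant under the reflection in $H$. Hence
$$\zeta(x)=\cosh(d(x,H))\,\zeta(P_Hx).$$
Since $P_F=P_FP_H$ and $\zeta(o)=0$, the number $\zeta(P_Fx)$ is a positive multiple of $\zeta(x)$. Also $\zeta(f(x))=\omega\zeta(x)$. As $\omega$ is not real, $o$ is the only solution of (3.2).

Start with $\zeta(x_1)\ne0$ and put $e_n=d(y_n,f(x_n))$. If $\zeta(x_n)\neq0$, then $e_n>0$ and
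$$\zeta(x_{n+1})=\frac{\sinh(\alpha_ne_n)}{\sinh e_n}\,\omega\zeta(x_n)+\frac{\sinh((1-\alpha_n)e_n)}{\sinh e_n}\,\zeta(y_n).$$
The quotient $\zeta(x_{n+1})/\zeta(x_n)$ has positive real part, so $\zeta(x_n)$ never vanishes.

If $(x_n)$ converges, its limit is $o$ by Lemma 3.1. For large $n$ we then have $y_n=P_Hx_n$ and $\cosh e_n\le\operatorname{Re}\omega$. Since $\zeta(x_n)/\zeta(y_n)\ge1$,
$$\operatorname{Re}\frac{\zeta(x_{n+1})}{\zeta(y_n)}\ge\frac{\sinh(\alpha_ne_n)\cosh e_n+\sinh((1-\alpha_n)e_n)}{\sinh e_n}=\cosh(\alpha_ne_n)\ge\cosh d(x_{n+1},H).$$
Thus $|\zeta(y_{n+1})|\ge|\zeta(y_n)|>0$ for large $n$, which contradicts $y_n\to o$. $\square$

In particular, no $\theta>1$ can be allowed in (L1). We make no claim about $\theta=1$ beyond the case (L2).

A Hadamard space is an *$\mathbb R$-tree* if $[x,y]\subset[x,z]\cup[z,y]$ for all $x,y,z$. In such a space, every path from $x$ to $y$ contains $[x,y]$. We now show that only trees admit a constant $\kappa>1$ regardless of the displacement. For averaged iterations of Lipschitz mappings of an interval, convergence goes back to Hillam [9].

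**Theorem 3.5.** *Let $X$ be a Hadamard space, let $\kappa>1$, and fix parameters satisfying C1–C3.*

*(i) Let $X$ be an $\mathbb R$-tree, let $A$ be a monotone operator which satisfies the range condition and has a zero, and let $f$ be $\kappa$-Lipschitz. Then every bounded sequence (3.1) $\Delta$-converges to a solution of (3.2).*

*(ii) If $X$ is not an $\mathbb R$-tree, there are a $\kappa$-Lipschitz $f$ with bounded range and a point $x_1$ for which (3.1), with $A=0$, is bounded and does not $\Delta$-converge.*

*Proof.* (i) *Step 1: $J_\lambda x\in[x,c]$ for all $c\in F$.* Let $u=J_\lambda x$ and $m=P_{[x,c]}u$, and suppose $m\ne u$. The path $J_\lambda([x,c])$ joins $u$ to $c$, so $m=J_\lambda y$ for some $y\in[x,c]$. Since $d(m,c)\le d(y,c)$, we have $y\in[x,m]$. By (2.8) and (2.5),
$$d(u,x)d(u,m)=\langle\overrightarrow{ux},\overrightarrow{um}\rangle\le d(m,y)d(m,u).$$
This is impossible, because $d(m,y)\le d(m,x)<d(u,x)$.

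*Step 2: $(x_n)$ has a strong cluster point $c\in F$.* Fix $o\in F$ and put $r=\liminf d(o,x_n)$. We may assume $r>0$. Let $0<\varepsilon<r$. Since $d(y_n,x_{n+1})\to0$, the point of $[o,x_{n+1}]$ at distance $r-\varepsilon$ from $o$ lies in $[o,y_n]\subset[o,x_n]$ for large $n$. It is therefore eventually independent of $n$. Hence a subsequence along which $d(o,x_n)\to r$ is Cauchy. Its limit $c$ lies in $F$ by Lemma 3.1.

*Step 3.* Call $u$ *bad* if $u\notin[c,f(u)]$. Let $\rho_n$ be the supremum of $d(c,u)$ over the bad points of $[c,x_n]$, with $\sup\emptyset=0$. We claim that $\rho_{n+1}\le\rho_n$ once $\kappa\alpha_n/(1-\alpha_n)\le1/2$.

Let $u\in[c,x_{n+1}]\setminus[c,x_n]$ be bad. By Step 1, $u\notin[c,y_n]$. Hence $u\in[y_n,x_{n+1}]\subset[y_n,f(x_n)]$, and so $u\in[c,f(x_n)]$. As $u$ is bad, it lies in $[f(u),f(x_n)]$. Thus $d(u,f(x_n))\le\kappa d(u,x_n)$.

Let $w$ be the last common point of $[c,x_n]$ and $[c,f(x_n)]$. It is the projection of $u$ onto $[c,x_n]$, so
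$$0<d(u,w)\le d(u,y_n)\le\frac{\alpha_n}{1-\alpha_n}d(u,f(x_n))\le\tfrac12\big(d(u,w)+d(w,x_n)\big).$$
Therefore $0<d(u,w)\le d(w,x_n)$. So $x_n$ is bad and $d(c,u)\le d(c,x_n)\le\rho_n$, as claimed. Since $\rho_n\le d(c,x_n)$, Step 2 gives $\rho_n\to0$.

*Step 4: $(x_n)$ $\Delta$-converges to $c$.* For $m\in F\setminus\{c\}$, the set $T_m=\{v:m\in[c,v]\}$ is closed and convex, and $c\notin T_m$. If $x_n\in T_m$ and $\rho_n<d(c,m)$, then $x_n$ is not bad, so $f(x_n)\in T_m$. Also $y_n\in[x_n,m]\subset T_m$, and hence $x_{n+1}\in T_m$. Since $c$ is a cluster point, we conclude that
$$x_n\notin T_m\quad\text{for all large }n.\tag{3.8}$$
Every $\Delta$-cluster point $c'$ lies in $F$ by Lemma 3.1. If $c'\ne c$, let $m$ be the midpoint of $[c,c']$. By (3.8), $d(x_n,m)=d(x_n,c')-d(m,c')$ for large $n$. This contradicts the definition of a $\Delta$-limit.

*Step 5: $c$ solves (3.2).* Otherwise $P_Ff(c)$ is a point of $[c,f(c)]$ different from $c$. Choose $m\in F\cap[c,f(c)]$ such that $\varepsilon=d(c,m)$ satisfies $0<(3\kappa+2)\varepsilon\le d(c,f(c))$. If $d(x_n,m)\le2\varepsilon$, then $d(f(x_n),f(c))\le3\kappa\varepsilon$. So $f(x_n)\in T_m$ and $d(m,f(x_n))\ge\varepsilon$. For large $n$, neither $y_n$ nor $x_{n+1}$ lies in $T_m$, by Step 1 and (3.8). Hence $x_{n+1}\in[y_n,m]$ and
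$$d(x_{n+1},m)\le d(x_n,m)-\varepsilon\alpha_n.$$
By Step 2 this applies to some large $n$, and then to all later $n$. This contradicts C2.

(ii) *Step 1: an almost Euclidean disc.* There are $b,b',e\in X$ and $o\in[b,b']$ with $o\notin[b,e]\cup[e,b']$. The Alexandrov angle $\angle_o(b,\cdot)$ is continuous away from $o$, and it runs from $0$ to $\pi$ along $[b,e]\cup[e,b']$. So $\angle_o(b,c)=\pi/2$ for some $c\neq o$. Let $b_t\in[o,b]$ and $c_t\in[o,c]$ be at distance $t$ from $o$, and let $P=P_{[o,b]}$. Then $Pc_t=o$, and $d(b_t,c_t)/t\to\sqrt2$ as $t\to0$.

By (2.2) and (2.5),
$$d^2(Px,Py)+\big(d(x,Px)-d(y,Py)\big)^2\le d^2(x,y).$$
So $\Phi(x)=d(o,Px)+i\,d(x,Px)$ defines a nonexpansive map $X\to\mathbb C$.

By the theorem of Lang and Schroeder [15], a Lipschitz map from a subset of the plane to a Hadamard space extends to the plane with the same constant. Thus there is an $L_t$-Lipschitz map $\sigma:\mathbb C\to X$ taking $0,t,it$ to $o,b_t,c_t$, with $1\le L_t\to1$. The map $\Phi\sigma$ fixes the three vertices $v_j\in\{0,t,it\}$. For a convex combination $v=\sum\mu_jv_j$,
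$$|\Phi\sigma v-v|^2=\sum\mu_j\big(|\Phi\sigma v-v_j|^2-|v-v_j|^2\big)\le2(L_t^2-1)t^2.$$
Given $\eta>0$, take $t$ small, rescale $X$ and $\mathbb C$ so that the legs of the triangle have length $40$, and move its incenter to $0$. We obtain a nonexpansive $\Phi:X\to\mathbb C$ and a $(1+\eta)$-Lipschitz $\sigma$ on $B=\{|v|\le10\}$ such that
$$|\Phi\sigma v-v|\le\eta,\qquad\big|d^2(\sigma v,\sigma v')-|v-v'|^2\big|\le\eta\qquad(v,v'\in B).\tag{3.9}$$

*Step 2: a rotating sequence.* Choose $\varepsilon>0$ so that $\omega=1+2\varepsilon(1+i)$ has $|\omega|<\min\{\kappa,2\}$. Choose $\eta$ with $(1+\eta)|\omega|\le\kappa$ and $\sqrt{3\eta}+\eta\le\varepsilon/2$. Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc, and put
$$f(x)=\sigma(\omega\,\Pi\Phi x),\qquad x_1=\sigma(1).$$
Then $f$ is $\kappa$-Lipschitz with bounded range. With $A=0$ we have $J_\lambda x=x$, and $(x_n)$ is bounded. Define $w_n=\omega\Pi\Phi x_n$, $z_1=1$ and $z_{n+1}=\alpha_nw_n+(1-\alpha_n)z_n$. Then $|w_n|,|z_n|\le2$.

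We claim that $u_n(v):=d^2(x_n,\sigma v)-|z_n-v|^2\le3\eta$ on $B$. This holds for $n=1$. Assume it for $n$, and let $v^*=3z_n-2w_n\in B$. By (2.1) and (3.9),
$$\tfrac13u_n(v^*)+\tfrac23u_n(w_n)\ge\tfrac29\big(d^2(\sigma v^*,\sigma w_n)-|v^*-w_n|^2\big)\ge-\tfrac29\eta.$$
So $u_n(w_n)\ge-2\eta$. Since (2.1) is an equality in the plane,
$$u_{n+1}(v)\le\alpha_n\eta+(1-\alpha_n)u_n(v)-\alpha_n(1-\alpha_n)u_n(w_n)\le3\eta.$$
This proves the claim. In particular, $d(x_n,\sigma z_n)\le\sqrt{3\eta}$, and hence $|w_n-\omega\Pi z_n|\le\varepsilon$.

If $|z_n|\ge1$, it follows that $z_{n+1}=q_nz_n/|z_n|$, where
$$\operatorname{Re}q_n\ge1,\qquad\varepsilon\alpha_n\le\operatorname{Im}q_n\le3\varepsilon\alpha_n,\qquad|q_n|\le2.$$
Thus $|z_n|\ge1$ for all $n$, and each step increases the argument of $z_n$ by an amount in $[\varepsilon\alpha_n/2,3\varepsilon\alpha_n]$. By C1 and C2, $(z_n)$ has real cluster points $v\ge1$ and $v'\le-1$. The closed balls of radius $\varepsilon<1/2$ about $\sigma v$ and $\sigma v'$ are disjoint, and each contains infinitely many $x_n$. So $(x_n)$ has no $\Delta$-limit. $\square$

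## 4 Applications

Let $g:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Its subdifferential is monotone, satisfies the range condition, and has zero set $\operatorname{Argmin}g$. Its resolvent is the proximal mapping [1, 12]. Theorem 3.2 therefore gives the following extension of [8, Theorem 4.3].

**Theorem 4.1.** *Let $X$ be a complete CAT$(-k^2)$ space, $k\ge0$, and let $g$ be as above, with $F=\operatorname{Argmin}g\ne\emptyset$. Let $f$ be admissible and satisfy (G), and assume C1–C3. Then*
$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1{2\lambda_n}d^2(y,x_n)\Big]$$
*converges strongly to the unique solution of (3.2) if there is one, and to a point of $\partial X$ otherwise. The first alternative holds if $k=0$ or $F$ is bounded.*

**Example 4.2.** In the hyperbolic half-plane $\{(s,h):h>0\}$, let $f(s,h)=(32s,8h)$. This is the planar version of (3.7) with $\omega=4$ and $\delta=\ln8$. It satisfies (G), and $\operatorname{Lip}f(x)=4$ at every point, so it is not nonexpansive on any open set. Since $\cosh\delta=65/16>4$, it satisfies (L1).

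Let $K=\{s^2+h^2\le1\}$ and $g=\frac12d^2(\cdot,K)$. The point $(0,1)$ is the projection of $f(0,1)=(0,8)$ onto $K$. With $\lambda_n=1$ and $\alpha_n=1/(n+1)$, Theorem 4.1 shows that
$$x_{n+1}=\tfrac1{n+1}f(x_n)\oplus\tfrac n{n+1}\big(\tfrac12x_n\oplus\tfrac12P_Kx_n\big)$$
converges to $(0,1)$ from every starting point.

Next, let $T:X\to X$ be nonexpansive, and let $R_\lambda x$ be the unique solution of $z=\frac1{1+\lambda}x\oplus\frac\lambda{1+\lambda}Tz$. The mappings $R_\lambda$ satisfy (2.8) and have the same fixed points as $T$ [16]. These are the only properties of the resolvents used above. We thus obtain the following result, which needs no range condition.

**Theorem 4.3.** *If $\operatorname{Fix}T\ne\emptyset$, Theorem 3.2 remains true with $R_\lambda$ in place of $J_\lambda$ and $\operatorname{Fix}T$ in place of $A^{-1}(0)$.*

The case $A=0$ gives a fixed point theorem for $f$ itself, with no compactness assumption.

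**Theorem 4.4.** *Let $X$ be a bounded complete CAT$(-k^2)$ space, $k>0$, and let $f:X\to X$.*

*(i) If $f$ satisfies (L1), it has a unique fixed point. Under C1 and C2, the sequence $x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)x_n$ converges strongly to it.*

*(ii) If $f$ is $\kappa$-Lipschitz with $\kappa>1$, then $\inf_xd(x,f(x))<k^{-1}\operatorname{arcosh}\kappa$, whatever the diameter of $X$.*

*Proof.* For $A=0$, the solutions of (3.2) are the fixed points of $f$. So (i) follows from Theorem 3.2(i) with $\lambda_n=1$. If (ii) failed, $f$ would satisfy (L2) with $\delta=k^{-1}\operatorname{arcosh}\kappa$. The same theorem would then give a fixed point, contradicting $\delta>0$. $\square$
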